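# A log-determinant lower bound for Ising ferromagnets in non-negative fields, and the inverse Ising problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sessak–Monasson and Density Consistency solutions of the inverse Ising problem rest on a Gaussian resummation of loops. We prove that this resummation gives a bound for every Ising model with non-negative couplings and non-negative fields, on any finite graph and at any temperature. The entropy is at least the sum of the single-spin entropies plus half the log-determinant of the Pearson correlation matrix. More generally, the adaptive TAP functional never exceeds the log-partition function, whatever trial moments are inserted. At zero field, the two-spin terms of Sessak and Monasson can be added along any forest, and the bound is then exact for models supported on that forest. The non-negative weights that can be given to these terms form exactly the forest polytope. For the same ferromagnets we obtain error bounds on the entropy and on closed-form couplings. These bounds are computed from the exact first and second moments alone, with constants independent of the system size. The proof relies on a correlation inequality for the local field that sharpens a consequence of the GHS inequality.

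## I. Introduction and related work

The inverse Ising problem asks for the couplings and fields of a spin system, given its magnetizations $m_i$ and covariances $C_{ij}$. It is a standard tool in the analysis of neural, genetic and financial data [1]. The whole problem is encoded in one function, the entropy at fixed moments: its value determines the maximum likelihood, and its gradient determines the parameters. Since this function is hard to compute, it is usually replaced by an explicit approximation.

Several of the most accurate approximations start from the loop entropy

$$
S_{\rm loop}(m,C)=\sum_i s(m_i)+\frac12\log\frac{\det C}{\prod_i C_{ii}},\tag{1}
$$

where $s(m)$ is the entropy of one spin with mean $m$. Sessak and Monasson (SM) obtained (1) by summing loop diagrams, and added a correction for each pair of spins [2]. Braunstein, Catania, Dall'Asta and Muntoni [3] recovered the SM couplings from a pairwise version of Expectation Propagation. They also derived a variant from Density Consistency (DC) [4], which coincides with SM at zero magnetization. Expression (1) is moreover the entropy of the adaptive TAP method and of single-site Expectation Propagation [5–7], and it serves as a reference entropy in the Adaptive Cluster Expansion [8].

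The support for these methods is mainly numerical or perturbative [2, 3, 9]. Rigorous results typically concern random couplings in the thermodynamic limit; see [10] and references therein. Simpler approximations, in contrast, obey inequalities on every finite graph. Naive mean field always underestimates the partition function. The Bethe approximation does so for ferromagnets, as conjectured by Sudderth, Wainwright and Willsky [11] and proved by Ruozzi [12]. Neither contains the loop sum. The log-determinant bound of Wainwright and Jordan [13] goes in the opposite direction and is not exact even for independent spins.

The purpose of this work is to prove that, for non-negative couplings and fields, the exact entropy $S$ satisfies

$$
S\ \ge\ S_{\rm loop}(m,C).\tag{2}
$$

In words, the spins of a ferromagnet share no more information than Gaussian variables with the same covariance. We obtain (2) from a stronger variational statement, which shows that adaptive TAP gives a lower bound on $\log Z$. At zero field we also determine exactly how much of the SM pair correction can be added without losing the bound.

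Two classical ideas enter the proof. The first is the four-replica transformation by which Ellis and Monroe [14] proved the Griffiths–Hurst–Sherman (GHS) inequality [15]. The second is to examine the optimality conditions of a worst case, as in the solution of the van der Waerden problem [16]. Here these conditions include those of ferromagnetic maximum likelihood estimation [17].

Section II fixes the notation. Section III proves the correlation inequality, and Section IV derives the main bounds from it. Section V applies them to the reconstruction of entropy and couplings, and Section VI concludes. Technical steps are collected in two appendices.

## II. Problem Setup

We consider $N$ spins $\sigma_i=\pm1$ with distribution

$$
p(\sigma)=\frac1{Z(h,J)}\exp\Big[\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big].
$$

The temperature is absorbed in the parameters, which are finite, and $J$ is viewed as a symmetric matrix with zero diagonal. A **ferromagnet** is a model with all $J_{ij}\ge0$ and all $h_i\ge0$. Data with moments $(m,C)$ have log-likelihood per sample

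$$
\mathcal L(h,J)=\sum_ih_im_i+\sum_{i<j}J_{ij}(C_{ij}+m_im_j)-\log Z(h,J).
$$

Fields can be removed by adding a ghost spin $\sigma_0$ with $J_{0i}=h_i$. This doubles $Z$, adds $\log2$ to the entropy, and turns $m_i$ into $\langle\sigma_0\sigma_i\rangle$. We therefore work mostly with zero-field ferromagnets on $n$ spins. For these we write

$$
F(J)=\log Z(0,J),\qquad \chi_{ij}=\langle\sigma_i\sigma_j\rangle,\qquad J\cdot R=\sum_{i<j}J_{ij}R_{ij}.
$$

The entropy is $S=F(J)-J\cdot\chi$. The matrix $\chi$ belongs to the set $\mathcal E_n$ of positive definite $n\times n$ matrices with unit diagonal. The operator norm is denoted by $\|\cdot\|$.

Three scalar functions will be needed:

$$
I(\rho)=\log2-s(\rho)=\sum_{p\ge1}\frac{\rho^{2p}}{2p(2p-1)},
$$

$$
\psi(\rho)=-\tfrac12\log(1-\rho^2)-I(\rho)=\sum_{p\ge2}\frac{p-1}{p(2p-1)}\rho^{2p},
$$

$$
\varphi(\rho)=\operatorname{atanh}\rho\,\big[\rho-(1-\rho^2)\operatorname{atanh}\rho\big].
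$$

The function $\psi$ is even, convex and non-negative, with

$$
\psi'(\rho)=\frac{\rho}{1-\rho^2}-\operatorname{atanh}\rho .\tag{3}
$$

Both factors of $\varphi$ are non-negative and increasing on $[0,1)$, so $\varphi$ is increasing there.

Let $T$ be a forest on the $n$ spins, which need not be related to the interaction graph. For $R\in\mathcal E_n$ define

$$
S_T(R)=n\log2+\frac12\log\det R+\sum_{(ij)\in T}\psi(R_{ij}).\tag{4}
$$

Each term $\psi(R_{ij})$ replaces the Gaussian mutual information of a pair by that of two spins.

## III. A cavity inequality

**Proposition 1.** *In a zero-field ferromagnet fix two spins $i\neq k$. Let $Y=\sum_{l\ne i}J_{il}\sigma_l$ and $v=\langle\sigma_iY\rangle$. Then*

$$
\langle Y^2\rangle\ \le\ v+v^2-\varphi(\chi_{ik}),\tag{5}
$$

*and equality requires $J_{il}=0$ for every $l\ne k$.*

Without the last term, (5) is a direct consequence of GHS. That term is what allows us to treat fields and pair corrections.

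### A. The cavity generating function

The observables in (5) are even, so we may condition on $\sigma_k=1$. After removing spin $i$, the spins other than $i,k$ form a ferromagnet with fields $J_{kl}\ge0$. Denote its average by $\langle\cdot\rangle_c$. With $Y=J_{ik}+\sum_{l\ne i,k}J_{il}\sigma_l$, set

$$
g(t)=\langle e^{tY}\rangle_c,\qquad u(t)=\log g(t)=a(t)+b(t),
$$

where $a$ is even and $b$ is odd. Let

$$
U(t)=\log\frac{g(t)+g(-t)}2=a(t)+\log\cosh b(t).
$$

Summing over $\sigma_i$ gives

$$
v=U'(1),\qquad\langle Y^2\rangle=U''(1)+v^2,\qquad\chi_{ik}=\tanh b(1).
$$

We use the abbreviations

$$
\theta=b(1),\quad\rho=\tanh\theta,\quad y(t)=-b''(t),\quad\delta(t)=b(t)-tb'(t),\quad d=\delta(1),
$$

and

$$
X=\int_0^1t\,a'''(t)\,dt=a''(1)-a'(1).
$$

At $t=1$ we have $U'-U''=-X+\rho(b'+y)-(1-\rho^2)b'^2$ and $b'=\theta-d$. Hence the slack in (5) is

$$
\Delta:=v+v^2-\varphi(\rho)-\langle Y^2\rangle=-X+\rho\,y(1)-\rho d+2(1-\rho^2)\Big(\theta d-\frac{d^2}2\Big).\tag{6}
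$$

### B. Four replicas

**Lemma 2.** *For $t\ge0$,*

$$
b'\ge0,\qquad y\ge0,\qquad a'''\le4b'y,\qquad a'''\le\tanh(4b)\,y'.\tag{7}
$$

*Proof.* Take four independent copies of the cavity system. Following [14], apply at each site the orthogonal transformation

$$
\begin{pmatrix}\xi^0\\ \xi^1\\ \xi^2\\ \xi^3\end{pmatrix}
=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\-1&1&1&-1\end{pmatrix}
\begin{pmatrix}\sigma^1\\ \sigma^2\\ \sigma^3\\ \sigma^4\end{pmatrix}.
$$

The sixteen values of $\xi$ are the eight vectors $\pm2e_\alpha$ and the eight sign vectors whose entries have product $+1$. Every monomial in $\xi$ has a non-negative sum over the first set. The second set is a group on which monomials are characters, so the same is true there.

The exponent of the replicated Boltzmann weight is

$$
\sum_{l<l'}J_{ll'}\sum_\alpha\xi^\alpha_l\xi^\alpha_{l'}+2\sum_lJ_{kl}\,\xi^0_l ,
$$

which has non-negative coefficients. Expanding the exponential shows that every monomial in the variables $\xi_l^\alpha$ has a non-negative average.

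The same transformation maps the four copies of $Y$ to polynomials in $\xi$ with non-negative coefficients. Therefore the entire function

$$
\begin{aligned}G(x_0,x_1,x_2,x_3)={}&g(x_0+x_1+x_2-x_3)\,g(x_0+x_1-x_2+x_3)\\&\times g(x_0-x_1+x_2+x_3)\,g(x_0-x_1-x_2-x_3)\end{aligned}
$$

has non-negative Taylor coefficients. So does

$$
W(x,z)=\tfrac12\partial_2\partial_3G(x,z,0,0)=g(x+z)^2g(x-z)^2\,[u''(x-z)-u''(x+z)].
$$

For $t\ge0$ we deduce

$$
\begin{aligned}
0&\le\partial_0G(0,t,0,0)=4e^{4a}\,b',\\
0&\le W(0,t)=2e^{4a}\,y,\\
0&\le\partial_xW(0,t)=2e^{4a}\,(4b'y-a'''),\\
0&\le\partial_zW(t,0)-\partial_zW(-t,0)=4e^{4a}\,\big[y'\sinh4b-a'''\cosh4b\big],
\end{aligned}
$$

where the functions on the right are evaluated at $t$. These are the four claims. ∎

### C. Proof of Proposition 1

Since $\delta(0)=0$ and $\delta'=ty$, Lemma 2 gives $\delta\ge0$ and $0\le d\le\theta$.

Suppose first that $d=0$. Then $y=0$ on $[0,1]$, so $a'''\le0$ there and $\Delta=-X\ge0$. If $\Delta=0$, then $u'''$ vanishes on $[0,1]$, and by analyticity $u$ is a polynomial of degree at most two. Since $Y$ is bounded, $u$ must be linear and $Y$ constant. This forces $J_{il}=0$ for all $l\neq k$.

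It remains to show that $\Delta>0$ when $d>0$. In this case $\theta>0$. As $b$ is concave and non-decreasing, $0<b(t)\le\theta$ on $(0,1]$.

We combine the two bounds on $a'''$ using the Langevin function $\ell(x)=\coth x-1/x$. Put

$$
\zeta(x)=\rho\,\frac{\ell(4x)}{\ell(4\theta)},\qquad\lambda=4-\frac{4\rho}{\ell(4\theta)}.
$$

Appendix A shows that, for $0<x\le\theta$,

$$
0\le\zeta(x)\coth4x\le1,\qquad\frac{\zeta(x)}x\ge\frac\rho\theta,\qquad4-4\zeta(x)\coth4x-\zeta'(x)=\lambda+\frac{\zeta(x)}x,\tag{8}
$$

and that

$$
\lambda<2(1-\rho^2)-\frac\rho\theta\le\frac\rho\theta .\tag{9}
$$

Average the last two inequalities of (7), giving weight $\zeta(b)\coth4b$ to the last one:

$$
a'''\le\zeta(b)\,y'+4\,[1-\zeta(b)\coth4b]\,b'y .
$$

Multiply by $t$ and integrate the first term by parts. Using $\zeta(\theta)=\rho$ and (8),

$$
\begin{aligned}
X&\le\rho\,y(1)+\int_0^1y\,\Big[\lambda\,tb'-\frac{\zeta(b)}{b}\,\delta\Big]dt\\
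&\le\rho\,y(1)+\lambda\int_0^1tb'y\,dt-\frac\rho\theta\int_0^1y\,\delta\,dt .
\end{aligned}
$$

The identities $(\delta b')'=tb'y-y\delta$ and $\delta'=ty$ give

$$
\int_0^1tb'y\,dt=d(\theta-d)+\int_0^1y\,\delta\,dt,\qquad\int_0^1y\,\delta\,dt\ge\int_0^1\delta'\delta\,dt=\frac{d^2}2 .
$$

Since $\lambda\le\rho/\theta$, it follows that

$$
X\le\rho\,y(1)+\lambda\Big(\theta d-\frac{d^2}2\Big)-\frac\rho\theta\,\frac{d^2}2 .
$$

Substituting in (6) and using (9),

$$
\Delta\ge\Big(\theta d-\frac{d^2}2\Big)\Big[2(1-\rho^2)-\frac\rho\theta-\lambda\Big]>0 .\qquad∎
$$

## IV. Analytic bound on the Likelihood

**Theorem 3.** *For every zero-field ferromagnet on $n$ spins, every forest $T$ and every $R\in\mathcal E_n$,*

$$
F(J)\ \ge\ J\cdot R+S_T(R).\tag{10}
$$

*In particular $S\ge S_T(\chi)$, with equality when the couplings vanish outside $T$.*

*Proof.* We argue by induction on $n$. For $n=1$ both sides equal $\log2$. Let $n\ge2$. Since $\psi\ge0$, we may enlarge $T$ to a spanning tree. Set

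$$
D_T(J,R)=F(J)-J\cdot R-S_T(R),
$$

and suppose that its infimum over $J\ge0$ and $R\in\mathcal E_n$ is negative. Appendix B shows, using the induction hypothesis, that the infimum is then attained at a pair $(J,R)$ with all $R_{ij}\ge0$.

Let $\chi$ be the exact correlation matrix for these couplings. Optimality in $J$ gives

$$
\chi_{ij}\ge R_{ij}\ \text{ for all }i,j,\qquad\chi_{ij}=R_{ij}\ \text{ whenever }J_{ij}>0 .\tag{11}
$$

Optimality in $R$ gives

$$
(R^{-1})_{ij}=-J_{ij}-\psi'(R_{ij})\,\mathbf 1_{(ij)\in T},\qquad i\ne j.\tag{12}
$$

Choose a leaf $i$ of $T$, and let $k$ be its neighbour in $T$. Put

$$
\rho=R_{ik},\quad\gamma=\psi'(\rho),\quad\Lambda=(R^{-1})_{ii},\quad v=\sum_lJ_{il}R_{il},\quad Q=\sum_{j,l}J_{ij}J_{il}R_{jl}.
$$

By (12), row $i$ of the identity $R^{-1}R=\mathbb 1$ reads

$$
\Lambda R_{ij}-\sum_lJ_{il}R_{lj}-\gamma R_{kj}=\mathbf 1_{i=j}.
$$

The choice $j=i$ gives $\Lambda=1+v+\gamma\rho$, and the choice $j=k$ gives $\sum_lJ_{il}R_{lk}=\Lambda\rho-\gamma$. Multiplying by $J_{ij}$ and summing over $j$ gives $Q=\Lambda v-\gamma(\Lambda\rho-\gamma)$. With (3), these combine to

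$$
v+v^2-Q=\gamma\,[\rho-(1-\rho^2)\gamma]=\varphi(\rho).\tag{13}
$$

Thus the approximate moments satisfy (5) with equality.

We compare them with the exact moments. Let $Y$ be the local field at $i$. By (11), $\langle\sigma_iY\rangle=v$, $\langle Y^2\rangle\ge Q$ and $\chi_{ik}\ge\rho\ge0$. Therefore

$$
v+v^2-\langle Y^2\rangle\le\varphi(\rho)\le\varphi(\chi_{ik}).
$$

Proposition 1 must then hold with equality, so $J_{il}=0$ for all $l\ne k$.

We can now remove spin $i$. Let $J^-,R^-,T^-$ be the restrictions to the other spins. Then $F(J)=F(J^-)+\log(2\cosh J_{ik})$. The ratio $\det R/\det R^-$ is the residual variance of coordinate $i$ after linear regression on all the others, so it is at most $1-\rho^2$. This gives $S_T(R)\le S_{T^-}(R^-)+s(\rho)$. Consequently

$$
D_T(J,R)\ge D_{T^-}(J^-,R^-)+\big[\log(2\cosh J_{ik})-J_{ik}\rho-s(\rho)\big].
$$

The first term is non-negative by induction, and the bracket is non-negative by the Gibbs inequality for one spin. This contradiction proves (10).

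Taking $R=\chi$ gives $S\ge S_T(\chi)$. If $J$ is supported on a forest $T$, the variables $\sigma_i\sigma_j$ on its edges are independent. Then $S=n\log2-\sum_TI(\chi_{ij})$ and $\det\chi=\prod_T(1-\chi_{ij}^2)$, so $S=S_T(\chi)$. ∎

External fields correspond to one particular forest.

**Theorem 4.** *Let $J_{ij}\ge0$ and $h_i\ge0$. For every $m\in(-1,1)^N$ and every positive definite $C$ with $C_{ii}=1-m_i^2$,*

$$
\log Z(h,J)\ \ge\ \sum_ih_im_i+\sum_{i<j}J_{ij}(C_{ij}+m_im_j)+S_{\rm loop}(m,C).\tag{14}
$$

*In particular, (2) holds at the exact moments of the model.*

*Proof.* Add the ghost spin, let $T$ be the star centred on it, and take

$$
R=\begin{pmatrix}1&m^t\\ m&C+mm^t\end{pmatrix}\in\mathcal E_{N+1}.
$$

We have $\det R=\det C$ and $\log2+\psi(m_i)=s(m_i)-\frac12\log C_{ii}$. Thus $S_T(R)=\log2+S_{\rm loop}(m,C)$, and (10) becomes (14). ∎

The trial moments in (14) need not be realizable by any distribution of spins. At a fixed point of the adaptive TAP or single-site Expectation Propagation equations, the right side is the estimate of $\log Z$ returned by the method [5, 7]. For a ferromagnet, every such estimate is therefore a lower bound.

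In the inverse problem, (14) reads

$$
\sup_{h\ge0,\ J\ge0}\mathcal L(h,J)\le-S_{\rm loop}(m,C).
$$

This holds for any data set with invertible covariance, whatever its origin.

### A. Relation with the Sessak–Monasson and DC approximations

At zero magnetization, the SM entropy is (4) with the sum extended to all pairs. Minus its gradient gives the couplings common to SM and DC [2, 3]:

$$
J^{DC}_{ij}=J^{SM}_{ij}=-(\chi^{-1})_{ij}+\operatorname{atanh}\chi_{ij}-\frac{\chi_{ij}}{1-\chi_{ij}^2}.\tag{15}
$$

The next result shows that the restriction to forests in Theorem 3 is optimal.

**Theorem 5.** *Fix weights $c_{ij}\ge0$. The inequality*

$$
S\ge n\log2+\frac12\log\det\chi+\sum_{i<j}c_{ij}\,\psi(\chi_{ij})\tag{16}
$$

*holds for all zero-field ferromagnets on $n$ spins if and only if*

$$
\sum_{i<j,\ i,j\in A}c_{ij}\le|A|-1\qquad\text{for every non-empty set }A\text{ of spins}.\tag{17}
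$$

*Proof.* By a theorem of Edmonds [18], the non-negative vectors satisfying (17) are exactly the convex combinations of indicator vectors of forests. Averaging Theorem 3 over such a combination gives (16).

Conversely, let $|A|\ge2$. Give all pairs in $A$ the same coupling, and set the other couplings to zero. As this coupling grows, the common correlation $\rho$ inside $A$ tends to $1$, and

$$
\det\chi=(1-\rho)^{|A|-1}\big(1+(|A|-1)\rho\big),\qquad\psi(\rho)=-\tfrac12\log(1-\rho)+O(1).
$$

If (17) fails for $A$, the right side of (16) tends to $+\infty$, while $S\le n\log2$. ∎

The full SM entropy has $c_{ij}=1$ and violates (17) on every triple. It therefore diverges when three spins lock together in this way. This is consistent with the large low-temperature errors of SM reported in [3].

## V. Results

### A. Reconstruction using exact statistics

Consider a ferromagnet, written in zero-field form by means of the ghost spin if necessary, and suppose that $\chi$ is known exactly. Order the spins arbitrarily, and let $\chi_{[k]}$ be the leading $k\times k$ block of $\chi$. Define $r_k\ge0$ by

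$$
r_1=0,\qquad r_k^2=1-\frac{\det\chi_{[k]}}{\det\chi_{[k-1]}} .
$$

Thus $r_k$ is the multiple correlation coefficient of spin $k$ with its predecessors. For a forest $T$, define

$$
\varepsilon_T=\sum_k\psi(r_k)-\sum_{(ij)\in T}\psi(\chi_{ij}),\qquad\kappa=\|\chi^{-1}\|,
$$

and the estimator

$$
\hat J_{ij}=-(\chi^{-1})_{ij}-\psi'(\chi_{ij})\,\mathbf 1_{(ij)\in T}\quad(i\ne j),\qquad\hat J_{ii}=0 .
$$

It applies formula (15) on the edges of $T$ and the mean-field formula elsewhere. All these quantities depend only on $\chi$, the ordering and $T$. The value of $\varepsilon_T$ is smallest for the Chow–Liu tree [19], which is the maximum-weight spanning tree for the weights $\chi_{ij}$.

**Theorem 6.** *For every ferromagnet in zero-field form, every ordering and every forest $T$,*

$$
0\le S-S_T(\chi)\le\varepsilon_T,\tag{18}
$$

$$
\sum_{i<j}(J_{ij}-\hat J_{ij})^2\le4\kappa\,(\kappa+\|\hat J\|)\,\varepsilon_T .\tag{19}
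$$

*Proof.* The lower bound in (18) is Theorem 3. For the upper bound, let $\mu_k$ be the conditional mean of $\sigma_k$ given its predecessors. It predicts $\sigma_k$ at least as well as any linear function of them, so $\langle\mu_k^2\rangle\ge r_k^2$. The map $x\mapsto I(\sqrt x)$ is convex and increasing. The chain rule and Jensen's inequality give

$$
S=\sum_k\big[\log2-\langle I(\mu_k)\rangle\big]\le\sum_k\big[\log2-I(r_k)\big]=S_T(\chi)+\varepsilon_T,\tag{20}
$$

where we used $\det\chi=\prod_k(1-r_k^2)$.

Next we show that $\|J\|\le\kappa$. Let $Y_i$ be the local field at $i$ and $v_i=\langle\sigma_iY_i\rangle$. The number $1/(\chi^{-1})_{ii}$ is the least mean square error of a linear prediction of $\sigma_i$ from the other spins. By (5),

$$
\frac1{(\chi^{-1})_{ii}}\le\Big\langle\Big(\sigma_i-\frac{Y_i}{1+v_i}\Big)^2\Big\rangle\le\frac1{1+v_i},
$$

so $1+v_i\le\kappa$.

Remove spin $i$ and apply the fields $tJ_{il}$ to the other spins. By GHS [15], the magnetization of any spin $j\ne i$ is concave in $t\ge0$, and it vanishes at $t=0$. Its derivative at $t=1$ is therefore at most its value there:

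$$
(J\chi)_{ij}-v_i\chi_{ij}\le\chi_{ij}.
$$

This also holds trivially for $j=i$. Summing over $j$, the positive vector $x_i=\sum_j\chi_{ij}$ satisfies $Jx\le\kappa x$. The Perron–Frobenius theorem gives $\|J\|\le\kappa$.

Now put

$$
B=J-\hat J,\qquad E=\sum_{i<j}B_{ij}^2,\qquad\tau=\frac1{2\kappa(\kappa+\|\hat J\|)} .
$$

The eigenvalues $z_\alpha$ of $\tau\chi^{-1/2}B\chi^{-1/2}$ satisfy $|z_\alpha|\le\frac12$ and $\sum_\alpha z_\alpha^2\le2\tau^2\kappa^2E$. In particular $R=\chi+\tau B$ lies in $\mathcal E_n$.

Apply (10) to this $R$. Using the convexity of $\psi$ and the bound $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we find

$$
\begin{aligned}
S-S_T(\chi)&\ge\tau\,J\cdot B+S_T(\chi+\tau B)-S_T(\chi)\\
&\ge\tau\,(J-\hat J)\cdot B-\tau^2\kappa^2E\ \ge\ \frac\tau2E .
\end{aligned}
$$

Together with (18), this is (19). ∎

Three special cases are worth recording.

1. **Trees.** If a zero-field model is supported on $T$ and parents precede their children, then $\varepsilon_T=0$. The moments alone then certify that the reconstruction is exact.

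2. **Weak dependence at zero field.** For $T=\emptyset$ we have $\|\hat J\|\le\kappa$. Since $\psi(r)\le r^4/[6(1-r^2)]$, the mean-field couplings obey
$$
\sum_{i<j}\big(J_{ij}+(\chi^{-1})_{ij}\big)^2\le\frac43\,\kappa^2\sum_k\frac{r_k^4}{1-r_k^2}.
$$
No bound on the susceptibility $\|\chi\|$ is required.

3. **Non-zero fields.** Order the ghost spin first, and let $q_k^2$ be the fraction of the variance of $\sigma_k$ explained linearly by its predecessors. Then $r_k^2=m_k^2+C_{kk}q_k^2$. In (20), bound $I(\sqrt x)$ from below by its tangent at $x=m_k^2$. Together with (2), this gives for the entropy $S$ of the original $N$ spins
$$
\frac12\sum_k\frac{C_{kk}}{\Sigma^{DC}_{kk}}\,q_k^2\ \le\ \sum_ks(m_k)-S\ \le\ -\frac12\sum_k\log(1-q_k^2).
$$
Here $\Sigma^{DC}_{kk}=m_k/\operatorname{atanh}m_k$, equal to $1$ at $m_k=0$, is the variance prescribed by the DC closure [3].

### B. Comparison to mean-field and Bethe bounds

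Choosing $C$ diagonal in (14) gives the naive mean-field bound, so the optimized bound (14) is never weaker than mean field.

It also captures terms that the Bethe bound misses. At zero field and weak coupling, the choice $m=0$, $C=\mathbb 1+J$ gives

$$
\log Z\ge N\log2+\frac12\sum_{i<j}J_{ij}^2+\sum_{i<j<k}J_{ij}J_{jk}J_{ki}+O(J^4).
$$

The Bethe value in this regime is $N\log2+\sum_{i<j}\log\cosh J_{ij}$, which has no cubic term. On any fixed graph containing a triangle, (14) is therefore strictly stronger at sufficiently high temperature. It does not dominate the Bethe bound in general, since the latter is exact on trees with arbitrary fields.

### C. Effect of the signs of the parameters

Neither sign condition in Theorem 4 can be dropped.

For the fields, take two spins with $m_1=-m_2=m\ne0$ and a small Pearson correlation $\rho>0$. Their coupling is positive, and their mutual information is

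$$
\frac{\rho^2}2+\frac{2m^2}{3(1-m^2)}\rho^3+O(\rho^4).
$$

For small $\rho$ this exceeds $-\frac12\log(1-\rho^2)$, so (2) fails.

For the couplings, take the zero-field antiferromagnetic triangle with equal couplings. At low temperature $S\to\log6$, while $S_{\rm loop}\to3\log2+\frac12\log\frac{16}{27}>\log6$.

## VI. Conclusions

For Ising models with non-negative couplings and fields, the Gaussian loop resummation obeys a variational principle at every size and temperature. It bounds the partition function and the entropy from below, and the likelihood from above. At zero field, the pair terms shared by SM and DC preserve the bound precisely when their non-negative weights lie in the forest polytope. The same principle turns the exact moments of a ferromagnet into an error bound for closed-form couplings.

Two questions remain open. First, Theorem 4 uses the whole forest to treat the fields. We have not shown that the magnetized pair terms of [2, 3] can be added along a further forest, which would make the bound exact on trees in a field. Second, our inequalities do not compare individual correlations with their adaptive TAP values.

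## Appendix A: Properties of the Langevin function

The function $\ell(x)=\coth x-1/x$ is smooth at $0$, vanishes there, and is positive for $x>0$.

It is concave for $x>0$. Indeed, $\ell''\le0$ is equivalent to $\sinh^3x\ge x^3\cosh x$. For odd $p\ge3$, the coefficients of $x^p/p!$ on the two sides are $(3^p-3)/4$ and $p(p-1)(p-2)$. They agree for $p=3,5$, and the first is larger for $p\ge7$.

Hence $\ell'(x)$ and $\ell(x)/x$ are non-increasing, which gives the second statement in (8). Direct differentiation shows that

$$
\ell(x)\coth x=1-\ell'(x)-\frac{\ell(x)}x .
$$

This is the third statement in (8) after rescaling. It also shows that $\ell(x)\coth x$ is non-decreasing. Thus, for $0<x\le\theta$,

$$
0\le\zeta(x)\coth4x\le\tanh\theta\,\coth4\theta\le1 ,
$$

which is the first statement.

The second inequality in (9) is $\theta(1-\rho^2)\le\rho$, that is, $2\theta\le\sinh2\theta$. With $x=4\theta$, the first is equivalent to

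$$
\ell(x)\Big(\coth\frac x2+\frac1x\Big)<1 .
$$

Using $\coth(x/2)=\coth x+1/\sinh x$, the right side minus the left side equals

$$
\frac{\sinh^2x+x\sinh x-x^2(1+\cosh x)}{x^2\sinh^2x}.
$$

The numerator is

$$
\sum_{p\ge3}\big[2^{2p-1}-4p(p-1)\big]\frac{x^{2p}}{(2p)!},
$$

and all its coefficients are positive. This proves (9).

## Appendix B: Existence of a minimizer

Let $T$ be a spanning tree, assume Theorem 3 for fewer than $n$ spins, and suppose $\inf D_T<0$. We show that the infimum is attained at a matrix $R$ with non-negative entries.

### 1. Reduction to non-negative entries

Given $(J,R)$, put $\gamma_{ij}=\psi'(R_{ij})\mathbf 1_{(ij)\in T}$. Let $A=J+\gamma$ and $\bar A=J+|\gamma|$, with absolute values taken entrywise.

The function $R'\mapsto\bar A\cdot R'+\frac12\log\det R'$ tends to $-\infty$ at the boundary of the bounded set $\mathcal E_n$. It therefore has a maximizer $R^*$. Stationarity gives $(R^*)^{-1}=\Lambda-\bar A$ for a positive diagonal matrix $\Lambda$.

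The non-negative matrix $\Lambda^{-1/2}\bar A\Lambda^{-1/2}$ has largest eigenvalue below $1$, hence spectral radius below $1$. Its Neumann series shows that $R^*$ has non-negative entries. Since $|A|\le\bar A$, the matrix $\Lambda-A$ is also positive definite. Expanding the logarithms of the determinants in traces gives $\det(\Lambda-A)\ge\det(\Lambda-\bar A)$.

Apply $\log\det(PR)\le\operatorname{tr}(PR)-n$ with $P=\Lambda-A$. We obtain

$$
A\cdot R+\tfrac12\log\det R\le\tfrac12(\operatorname{tr}\Lambda-n)-\tfrac12\log\det(\Lambda-A)\le\bar A\cdot R^*+\tfrac12\log\det R^* .
$$

On each edge of $T$, the evenness and convexity of $\psi$ give

$$
\psi(R_{ij})-\gamma_{ij}R_{ij}\le\psi(R^*_{ij})-|\gamma_{ij}|R^*_{ij}.
$$

Adding these inequalities yields $D_T(J,R^*)\le D_T(J,R)$.

We may thus choose a minimizing sequence $(J^\nu,R^\nu)$ in which $R^\nu$ has non-negative entries and converges to a positive semidefinite matrix $\bar R$.

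### 2. The limit is not singular

For $R\in\mathcal E_n$, let $\tilde R_{ij}$ be the product of the entries of $R$ along the path from $i$ to $j$ in $T$. This is the covariance of a Gaussian Markov field on $T$. Its determinant is $\prod_T(1-R_{ij}^2)$. Its inverse is supported on the diagonal and on $T$, where $\tilde R$ agrees with $R$. The relative entropy of $\mathcal N(0,R)$ with respect to $\mathcal N(0,\tilde R)$ is therefore

$$
K_T(R)=\tfrac12\sum_{(ij)\in T}\log(1-R_{ij}^2)-\tfrac12\log\det R\ \ge0 .
$$

In these terms,

$$
D_T(J,R)=\big[F(J)-J\cdot R\big]+K_T(R)+\sum_{(ij)\in T}I(R_{ij})-n\log2 .\tag{B1}
$$

The all-plus configuration gives $F(J)-J\cdot R\ge\sum_{i<j}J_{ij}(1-R_{ij})\ge0$. Hence the infimum is finite, and both $K_T(R^\nu)$ and all the products $J^\nu_{ij}(1-R^\nu_{ij})$ are bounded.

Let $T_1$ be the set of edges of $T$ on which $\bar R_{ij}=1$. If $T_1$ is empty, the bound on $K_T$ shows that $\det\bar R>0$. Then $\bar R_{ij}<1$ for all $i\ne j$, so $J^\nu$ is bounded. A subsequence converges to the required minimizer.

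Suppose instead that $T_1$ is not empty. Call the connected components of the graph with edge set $T_1$ *classes*, counting isolated spins as classes. There are $n'=n-|T_1|<n$ of them, and contracting them turns $T$ into a tree $T'$. As $\bar R$ is a Gram matrix of unit vectors, $\bar R_{ij}$ depends only on the classes of $i$ and $j$. Let $R'$ be its restriction to one representative of each class. We pass to the limit in each term of (B1).

* Relative entropy decreases under restriction to the representatives. The restriction of $\tilde R^\nu$ converges to the tree covariance built from $R'$ on $T'$. This limit is positive definite, because its edge correlations lie in $[0,1)$. It follows that $R'\in\mathcal E_{n'}$ and $\liminf K_T(R^\nu)\ge K_{T'}(R')$.

* Since $R'$ is positive definite, $\bar R_{ij}<1$ between different classes, and the corresponding couplings are bounded. Along a subsequence they converge. Let $J'$ collect the limiting total couplings between classes. Keeping in the partition function only the configurations that are constant on classes gives
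$$
\liminf\,[F(J^\nu)-J^\nu\cdot R^\nu]\ge F(J')-J'\cdot R'.
$$

* Since $I(1)=\log2$, the last two terms of (B1) converge to $\sum_{T'}I(R'_{ij})-n'\log2$.

Altogether $\inf D_T\ge D_{T'}(J',R')$, which is non-negative by the induction hypothesis. This contradicts $\inf D_T<0$, so $T_1$ is empty and the minimizer exists. ∎
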